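# A Bit-Optimal Graphical Model Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variables of a Bayesian network take many values, its maximum-likelihood parameters are too large to store and must be sketched. Consider queries whose $K$ variable-parent configurations all have frequency at least $\Delta$. Kveton et al. showed that $O(K^2\log(K/\delta)/(\varepsilon\Delta))$ counters suffice to estimate the probability of such a query within a factor $e^{\pm\varepsilon}$, with failure probability $\delta$. Their lower bound is $\Omega(1/\Delta)$. We close this gap. Apart from an additive $O(\log n+\log\log M)$ term, where $n$ is the length of the stream and $M$ is the cardinality of the variables, the space complexity is
$$\Theta\!\left(\frac{K^{3/2}\sqrt{\log(1/\delta)}+K\log(1/\delta)}{\varepsilon\Delta}\right)\ \text{bits}.$$
The upper bound holds for every network. The lower bound holds for every network of bounded in-degree, including every tree, when $M$ is large. Our main tool is a frequency sketch of $O(m)$ bits in total whose error is nearly unbiased and sub-exponential at scale $n/m$.

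## 1 Introduction

Click logs and text produce streams of records with many fields, each of which has a huge range. A Bayesian network reduces the joint distribution of such a record to a product of small factors. However, even a factor over two fields may have more entries than fit in memory.

A natural remedy is to replace each factor with a sketch. Given a known graph $\mathcal G$ on $K$ variables and one pass over the data, the task is to approximate $\bar P(x)$, the probability of a query $x$ under the maximum-likelihood estimate (MLE). Kveton et al. [8] analyzed three algorithms for this task. The best of them, GMFactorSketch, goes back to Matusevych et al. [10], and its space is quadratic in $K$. Their lower bound concerns two variables, so it leaves the dependence on $K$ open, along with the dependence on accuracy and confidence.

We have three results. The first is a linear sketch that lowers the exponent of $K$ to $3/2$ and the dependence on $\log(1/\delta)$ in the leading term to a square root. The second, our main result, is a sketch whose cells take a constant number of bits on average, so that no factor is lost to counters, identifiers, or union bounds. The third is a lower bound that matches the second result in all four of $K$, $\varepsilon$, $\delta$, and $\Delta$.

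The closest later work is that of Zhang, Tirthapura, and Cormode [15], who track the MLE over a distributed stream. They save a factor of $\sqrt K$ in communication by using independent unbiased counters, with a separate copy of each shared denominator. We borrow both ideas. Their algorithm keeps a counter for every parameter and so does not save space. Similar square-root savings for sums over distributed sites appear in [6, 7], with lower bounds in [14]. Larsen et al. [9] showed that three rows of the count sketch [2] already give variance $O(n^2/m^2)$. For heavy hitters, Bhattacharyya et al. [1] reach a constant number of bits per counter by raising the sampling rate as a counter grows, and then take a median over repetitions. Our main data structure combines their acceleration with random signs [2], trees whose nodes split when full [5], and reservoir-sampled labels [12]. Section 6 discusses how far these earlier tools go on their own.

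We write $[K]=\{1,\dots,K\}$ and $1\{\cdot\}$ for an indicator. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/3]$, and $L=\ln(1/\delta)>1$. All hidden constants are absolute unless we say otherwise.

## 2 Background

We first recall the quantity to be estimated and the result that we improve.

### 2.1 Bayesian Networks

Let $\mathcal G$ be a directed acyclic graph on variables $X_1,\dots,X_K$ with values in $[M]$. Let $\mathsf{pa}(k)$ be the possibly empty set of parents of $X_k$. Given observations $x^{(1)},\dots,x^{(n)}\in[M]^K$, let $\bar P_k(x_k,x_{\mathsf{pa}(k)})$ be the fraction that agree with $x$ on $X_k$ and its parents. Let $\bar P_k(x_{\mathsf{pa}(k)})$ be the fraction that agree with $x$ on the parents. The MLE and the hardness of a query are
$$\bar P(x)=\prod_{k=1}^K\frac{\bar P_k(x_k,x_{\mathsf{pa}(k)})}{\bar P_k(x_{\mathsf{pa}(k)})},\qquad \Delta(x)=\min_{k\in[K]}\bar P_k(x_k,x_{\mathsf{pa}(k)}).$$
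We only consider queries with $\Delta(x)>0$. For a size parameter $m$, define the vector $\gamma=(\gamma_1,\dots,\gamma_K)$ by
$$\gamma_k=\big[m\,\bar P_k(x_k,x_{\mathsf{pa}(k)})\big]^{-1}.\tag{1}$$

### 2.2 The Factor Sketch

The count-min sketch [3] hashes each key into one bin in each of $d$ rows, and reports the smallest of the $d$ counts. GMFactorSketch applies it to every numerator and denominator of $\bar P(x)$.

**Theorem 1 ([8, Theorem 4]).** *Run GMFactorSketch with $d\ge\ln(2K/\delta)$ rows of $m$ bins, which takes $O(Kmd)$ counters. If $e\gamma_k\le1$ for all $k$, then with probability at least $1-\delta$,*
$$\bar P(x)\prod_{k=1}^K(1-e\gamma_k)\le\hat P(x)\le\bar P(x)\prod_{k=1}^K(1+e\gamma_k).$$

The error is governed by $\|\gamma\|_1$. A factor of $e^{\pm\varepsilon}$ on queries with $\Delta(x)\ge\Delta$ therefore costs $O(K^2\log(K/\delta)/(\varepsilon\Delta))$ counters of $O(\log n)$ bits each.

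## 3 Model

An *$(\varepsilon,\delta,\Delta)$-sketch* for $\mathcal G$ is a randomized one-pass algorithm such that, for every stream and every query with $\Delta(x)\ge\Delta$,
$$\Pr\big[e^{-\varepsilon}\bar P(x)\le\hat P(x)\le e^{\varepsilon}\bar P(x)\big]\ge1-\delta.$$
As in Theorem 1, the stream and the query are arbitrary but fixed, and the probability is over the algorithm. The length $n$ is not known in advance. The current observation and the query are read-only inputs. Upper bounds stated in bits include the seeds of all hash functions.

Both of our algorithms keep $2K$ *tables*. At time $t$, table $k\in[K]$ receives the key $(x^{(t)}_k,x^{(t)}_{\mathsf{pa}(k)})$ and table $K+k$ receives the key $x^{(t)}_{\mathsf{pa}(k)}$. A query determines one key per table in the same way. Let $f_i$ be the number of times that this key occurs in table $i$. Then
$$f_{K+k}\ge f_k=n\bar P_k(x_k,x_{\mathsf{pa}(k)}),\qquad \bar P(x)=\prod_{k=1}^K f_k/f_{K+k}.$$
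Each table produces an estimate $\hat f_i$, and the answer is
$$\hat P(x)=\prod_{k=1}^K\hat f_k/\hat f_{K+k},\tag{2}$$
or zero if some $\hat f_i\le0$.

## 4 Summary of Main Results

Our bounds are expressed through
$$S=\frac{K(\sqrt{KL}+L)}{\varepsilon\Delta}.$$

GMSignSketch (Section 5.1) is an $(\varepsilon,\delta,\Delta)$-sketch with $O(K(\sqrt{KL}+L\log(2L))/(\varepsilon\Delta))$ counters. This is $O(S)$ counters whenever $L\log^2(2L)\le K$. Like GMFactorSketch, it is linear, so it supports merging and the deletion of earlier observations.

GMTrieSketch (Section 5.2) is an $(\varepsilon,\delta,\Delta)$-sketch with $O(S+\log n+\log\log M)$ **bits** in the worst case. Its query-specific guarantee replaces $\|\gamma\|_1$ in Theorem 1 with $\sqrt L\,\|\gamma\|_2+L\|\gamma\|_\infty$. At the same time, it replaces $O(Kmd)$ counters with $O(Km)$ bits.

Finally, let $\mathcal G$ be any graph of bounded in-degree, let $\Delta\le1/28$, and let $M$ be large enough. Then every $(\varepsilon,\delta,\Delta)$-sketch needs $\Omega(S)$ bits (Section 5.3).

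## 5 Algorithms and Analysis

Taking logarithms in (2) turns the error into a sum of $2K$ terms. We make these terms independent and nearly centered, so that they cancel. The two algorithms differ in how they control the tail of each term.

### 5.1 Algorithm GMSignSketch

Set $d=\lceil L\rceil$, $\theta=\varepsilon/16$, and $\sigma=\theta/\sqrt{4Kd}$. Each table has three rows of $\lceil1/(\sigma\Delta)\rceil$ bins. For each $j\in[d]$, it has one more row of $\lceil ed/(j\theta\Delta)\rceil$ bins. Each row has a pairwise-independent hash function, and each table has a pairwise-independent sign function $s$ with values $\pm1$. All these functions are drawn independently.

> **Algorithm 1.** One table of GMSignSketch. Each bin holds two counters, $c$ and $c^\pm$.
>
> **Insert** $y$: in every row, add $1$ to $c$ and $s(y)$ to $c^\pm$ in the bin of $y$.
>
> **Query** $y$: find the first row in which the bin of $y$ has the smallest $c$. Return $s(y)\,c^\pm$ from that bin.

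An observation updates $O(KL)$ counters.

**Theorem 2.** *For every $\mathcal G$, GMSignSketch is an $(\varepsilon,\delta,\Delta)$-sketch with $O\big(K(\sqrt{KL}+L\log(2L))/(\varepsilon\Delta)\big)$ counters.*

*Proof.* See Appendix A.1. The row is chosen without looking at the signs, so the estimate is unbiased, and its error never exceeds the count-min error. The first three rows bound the variance. The other $d$ rows make the tail exponential. ∎

For very small $\delta$, the factor $\log(2L)$ can be lowered to $\log(2K)$. If $L>K+2$, take the median of $r$ copies with failure probability $e^{-K-2}$ each, where $r$ is the smallest odd integer that is at least $2L/K$. The median fails with probability at most $2^re^{-(K+2)r/2}\le\delta$. With this change, the number of counters never exceeds that of GMFactorSketch by more than a constant factor.

### 5.2 Algorithm GMTrieSketch

Two things prevent a cell from having constant size. A frequent key needs a long identifier, so that it rarely collides with the query. It also needs a precise counter. We let a key earn both gradually: for each $n/m$ occurrences, it gains about one bit of identifier and one bit of precision.

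**Tries.** Let $N\ge m$ be powers of two and let $\tau=N/m$. An *$(N,m)$-trie* summarizes at most $N$ keys. It uses a random bit string $h(y)$ and a random sign $s(y)$ for each key $y$. The functions $h$ and $s$ are independent, and for all $y\ne y'$ and $j\ge0$,
$$\Pr[h(y)\text{ and }h(y')\text{ agree in the first }j\text{ bits}]=2^{-j},\qquad \mathbb E[s(y)s(y')]=0.\tag{3}$$

Nodes are bit strings. The roots are the $m$ strings of length $\log_2m$, and the children of an internal node $v$ are $v0$ and $v1$. The *path* of $y$ consists of the nodes that are prefixes of $h(y)$, and it ends at a leaf.

- A leaf stores a rank $r\le\log_2\tau$, a counter $c<2^r$, a sign, and a direction bit. Its *weight* is $w=c\,\tau2^{-r}$.
- An internal node stores only a sign. Its weight is $w=\tau$.

Initially, the roots are leaves with $r=c=0$.

> **Algorithm 2.** The $(N,m)$-trie.
>
> **Insert** $y$: let $v$ be the leaf on the path of $y$, with rank $r$ and counter $c$.
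> 1. *Accept* $y$ with probability $2^r/\tau$. Otherwise stop.
> 2. Increase $c$ by one. Then, with probability $1/c$, set the sign of $v$ to $s(y)$ and its direction to bit $|v|+1$ of $h(y)$.
> 3. If $c=2^r$, make $v$ internal and give it two leaves with zero counters. The leaf named by the direction bit gets rank $\min\{r+1,\log_2\tau\}$. The other gets rank $0$.
> 4. If there are now $3m$ internal nodes, the trie *overflows*. It is erased and answers $0$ from then on.
>
> **Query** $y$: return $s(y)\sum_v\mathrm{sign}(v)\,w(v)$, where the sum is over the path of $y$.

Only one child inherits the rank in step 3. This keeps the total length of all counters linear in $m$. For $N<m$, we define an $(N,m)$-trie by inserting each key $m/N$ times into an $(m,m)$-trie and multiplying its answers by $N/m$.

**Tables.** Since $n$ is unknown, we cut the stream into epochs $\ell=0,1,\dots$ of length $4^\ell$. For each $a\in\{0,\dots,\log_2m\}$, the keys of epoch $\ell$ are inserted into a $(4^\ell,m2^{-a})$-trie $T_{\ell,a}$. This trie is deleted when the first key of epoch $\ell+a+1$ arrives. If the latest key belongs to epoch $\ell$, the table returns the sum of the answers of $T_{\ell-a,a}$ over $0\le a\le\min\{\ell,\log_2m\}$.

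**The sketch.** GMTrieSketch shortens all keys to $m+1$ bits with one shared fingerprint function and feeds them to $2K$ such tables. The tries of a table share $h$ and $s$. Different tables use independent functions and coins. The answer is (2). Appendix A.2 gives explicit choices of all the functions.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\mathcal G$ and every power of two $m$, GMTrieSketch uses $O(Km+\log n+\log\log M)$ bits in the worst case. Fix any stream, query $x$, and $\delta\in(0,1/3]$. Let $\gamma$ be as in (1) and let*
$$\eta=C\big(\sqrt L\,\|\gamma\|_2+L\,\|\gamma\|_\infty\big).$$
*If $\eta\le1$, then with probability at least $1-\delta$,*
$$e^{-\eta}\bar P(x)\le\hat P(x)\le e^{\eta}\bar P(x).$$
*In particular, the smallest power of two $m\ge C(\sqrt{KL}+L)/(\varepsilon\Delta)$ gives an $(\varepsilon,\delta,\Delta)$-sketch with $O(S+\log n+\log\log M)$ bits.*

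*Proof.* See Appendix A.2. The main step is Lemma 1 in Appendix B. Other keys contribute expected weight at most $\tau2^{-j}$ to the query's path from depth $j$ on, and each node weighs at most $\tau$. So their total contribution has an exponential tail at scale $\tau$. The rank grows along the path, except after nodes labeled by another key. The sampling variance is therefore a sum of a few geometric series, however frequent the query is. The signs center the error, and Bernstein's inequality combines the tables. ∎

The data structure depends only on $m$, so a single sketch satisfies Theorem 3 for all $\delta$ and all values of $\Delta(x)$.

### 5.3 Lower Bound

At the end of the stream, at most $2K/\Delta$ counts matter. An argument that only counts the possible final distributions, as in [8], therefore cannot give $K^{3/2}$. We use the fact that the algorithm does not know early on which keys will become frequent. For one variable, this is the folklore reduction from indexing described in [1]. Our proof applies to many variables at once and captures the dependence on $\delta$.

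**Theorem 4.** *Suppose that $\mathcal G$ has $\kappa$ pairwise non-adjacent nodes, $\Delta\le1/28$, and $M\ge2\kappa/(\varepsilon\Delta)$. Then every $(\varepsilon,\delta,\Delta)$-sketch for $\mathcal G$ uses*
$$\Omega\!\left(\frac{\kappa}{\varepsilon\Delta}\,\min\Big\{\sqrt{\kappa L}+L,\ \ \kappa\ln\frac{M\varepsilon\Delta}{\kappa}\Big\}\right)$$
*bits. This holds on streams of length $O(\kappa/(\varepsilon\Delta))$, even if the algorithm has free access to all its random bits and to the current time.*

*Proof.* By taking the median of a constant number of copies, we may assume that $\lambda:=L-6\ge128$. Define $\rho$ and $Q$ in two cases:

- (a) If $\lambda<\kappa$, let $\rho=\sqrt{\lambda/\kappa}$ and $Q=2$.
- (b) If $\lambda\ge\kappa$, let $\rho=1$ and $Q=\lfloor\min\{e^{\lambda/\kappa},M\varepsilon\Delta/\kappa\}\rfloor\ge2$.

In both cases,
$$\big(1+\rho^2(Q-1)\big)^\kappa\le e^\lambda.\tag{4}$$
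Let $T=\lceil\rho\kappa/8\rceil$, $B=\lceil T/\varepsilon\rceil$, and $N=\lfloor B/(28\Delta)\rfloor\ge1$. Then
$$\frac{\rho\kappa}{448\,\varepsilon\Delta}\le N\le\frac{\kappa}{\varepsilon\Delta}.$$
Hence $NQ\le M$, and we identify $[N]\times[Q]$ with a subset of $[M]$.

*The streams.* Number the non-adjacent variables $1,\dots,\kappa$. All other variables equal $1$ in every observation and query. A matrix $z\in[Q]^{\kappa\times N}$ defines the first part of the stream. For each $j\in[N]$, this part contains 14 copies of the observation with $X_i=(j,z_{ij})$ for all $i\in[\kappa]$. The second part consists of $B$ copies of the query $x$, where $x_i=(j_i,a_i)\in[N]\times[Q]$.

We have $n=14N+B\le B/\Delta$, so $\Delta(x)\ge\Delta$. Each constant variable contributes a factor of $1$ to $\bar P(x)$. Each of the first $\kappa$ variables has constant parents and contributes its marginal frequency. Therefore
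$$\bar P(x)=(B/n)^\kappa(1+14/B)^{R(z,x)},\qquad R(z,x)=\sum_{i=1}^\kappa1\{z_{ij_i}=a_i\}.$$
Moreover, $(1+14/B)^T\ge1+14T/B\ge1+7\varepsilon>e^{2\varepsilon}$. So if $D(x):=R(z,x)-R(z',x)\ge T$, then no answer to $x$ is correct for both $z$ and $z'$.

*Distant matrices are often separated.* Let $\mu$ be the uniform distribution on queries. Suppose that $z$ and $z'$ differ in at least $\kappa N/4$ entries. We claim that $\mu(D\ge T)>4\delta$.

Define a tilted distribution $\nu$ with independent coordinates. Draw $j_i$ uniformly. With probability $\rho$ set $a_i=z_{ij_i}$, and otherwise draw $a_i$ uniformly. Under $\nu$, the variable $D$ is a sum of $\kappa$ independent terms in $[-1,1]$, and its mean is at least $\rho\kappa/4$.

In case (a), Chebyshev's inequality gives $\nu(D<\rho\kappa/8)\le64/\lambda\le1/2$. In case (b), the bound $D\le\kappa$ gives $\nu(D\ge\kappa/8)\ge1/7$. Since $D$ is an integer, $\nu(D\ge T)\ge1/7$ in both cases.

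The likelihood ratio of $\nu$ to $\mu$ is $\prod_i(1-\rho+\rho Q\,1\{a_i=z_{ij_i}\})$. Its second moment under $\mu$ is the left-hand side of (4). By the Cauchy–Schwarz inequality,
$$\mu(D\ge T)\ge e^{-\lambda}\,\nu(D\ge T)^2\ge e^6\delta/49>4\delta.$$

*Counting states.* Choose greedily a maximal set $\mathcal Z$ of matrices with pairwise Hamming distance at least $\kappa N/4$. The binary entropy of $1/4$ is below $0.812$, so a ball of this radius has at most
$$2^{0.812\kappa N}(Q-1)^{\kappa N/4}\le Q^{5\kappa N/6}$$
elements. Thus $|\mathcal Z|\ge Q^{\kappa N/6}$, and in particular $|\mathcal Z|\ge2$.

Fix the random bits so that the algorithm errs with probability at most $\delta$ over uniform $z\in\mathcal Z$ and $x\sim\mu$. More than half of the matrices in $\mathcal Z$ then have error at most $2\delta$ over $x$. Suppose that two of them led to the same memory state after the first part of the stream. They would receive the same answer for every $x$, and this answer would be correct for both with probability at least $1-4\delta$. This contradicts the claim.

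So there are at least $\max\{2,|\mathcal Z|/2\}\ge|\mathcal Z|^{1/2}$ states, and the number of bits is at least
$$\tfrac1{12}\kappa N\log_2Q=\Omega\big(\rho\kappa^2\log Q/(\varepsilon\Delta)\big).$$
In case (a), $\rho\kappa=\sqrt{\kappa\lambda}\ge(\sqrt{\kappa\lambda}+\lambda)/2$. In case (b), $\kappa\ln Q\ge\frac12\min\{\lambda,\kappa\ln(M\varepsilon\Delta/\kappa)\}$, because $\lfloor t\rfloor\ge\sqrt t$ for $t\ge2$, and also $\lambda\ge(\sqrt{\kappa\lambda}+\lambda)/2$. The theorem follows from $\lambda\ge L/2$. ∎

A graph of in-degree at most $p$ can be colored greedily with $p+1$ colors in topological order, so we can take $\kappa\ge K/(p+1)$. For constant $p$ and $M\ge e^{1+L/\kappa}\kappa/(\varepsilon\Delta)$, Theorem 4 gives $\Omega(S)$ bits and matches Theorem 3. Letting $\delta\to0$ shows that deterministic algorithms need $\Omega(K^2/(\varepsilon\Delta))$ bits, so the exponent $3/2$ requires randomness.

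Some condition on $\mathcal G$ is needed, because on a complete graph the product telescopes to a single frequency. The arbitrary order of the stream is also needed. In a randomly ordered stream, all $2K$ keys of the query appear among the first $\lceil\ln(2K/\delta)/\Delta\rceil$ observations with probability at least $1-\delta$. It then suffices to count the keys of these observations exactly.

## 6 Comparison with GMFactorSketch

The improvement holds query by query. Suppose that GMFactorSketch has $m$ bins per row, and define $\gamma$ with this $m$. When its error is small, Theorem 1 bounds $|\ln(\hat P(x)/\bar P(x))|$ by a quantity of order $\|\gamma\|_1$. In the same number of bits, apart from the fingerprint seed, GMTrieSketch can use a size parameter of $\Omega(mL\log n)$. Theorem 3 then gives $O(\|\gamma\|_2/\log n)$. The ratio of the two bounds is $\Omega(\log n)$ for every query, and $\Omega(\sqrt K\log n)$ when the $\gamma_k$ are comparable.

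Stronger baselines can be assembled from other work. The table lists the space for accuracy $e^{\pm\varepsilon}$, without constant factors, additive terms, and the common factor $1/(\varepsilon\Delta)$. The starred rows indicate what combinations of known tools would give. We know of no publication that states them, and our results do not rely on them.

| Method | Space | Unit |
|---|---|---|
| GMFactorSketch [8] | $K^2\log(K/\delta)$ | counters |
| Misra–Gries [11] in each table* | $K^2$ | keys with counters |
| Variance argument of [15] with [9] and a median* | $K^{3/2}L$ | counters |
| Debiased sample-and-hold [4, 7] with Bernstein's inequality* | $K^{3/2}\sqrt L+KL$ | keys with counters |
| GMSignSketch (Theorem 2) | $K^{3/2}\sqrt L+KL\log(2L)$ | counters |
| **GMTrieSketch (Theorem 3)** | $K^{3/2}\sqrt L+KL$ | **bits** |
| **Lower bound (Theorem 4)** | $K^{3/2}\sqrt L+KL$ | **bits** |

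Thus the exponent $3/2$ in the upper bound is within reach of earlier techniques, at the price of storing a counter, or a key and a counter, in every cell. Theorem 3 removes this price entirely, and Theorem 4 shows that only a constant factor remains.

## 7 Conclusions

For networks of bounded in-degree over large domains, approximating the MLE at a point takes $\Theta(K(\sqrt{KL}+L)/(\varepsilon\Delta))$ bits. The upper bound has an additive $O(\log n+\log\log M)$ term, which we have not tried to optimize.

Our results concern space, and we have not evaluated the algorithms empirically. GMTrieSketch handles only insertions, and a direct update of its packed representation takes time polynomial in $m$ per table. GMSignSketch has fast updates and supports merging and deletions, but it uses full counters. We leave open whether the optimal number of bits can be achieved together with these features.

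## References

1. A. Bhattacharyya, P. Dey, D. P. Woodruff. An optimal algorithm for $\ell_1$-heavy hitters in insertion streams and related problems. PODS 2016. arXiv:1603.00213.
2. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. Theoretical Computer Science 312, 2004.
3. G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. Journal of Algorithms 55, 2005.
4. C. Estan, G. Varghese. New directions in traffic measurement and accounting. SIGCOMM 2002.
5. J. Hershberger, N. Shrivastava, S. Suri, C. D. Tóth. Adaptive spatial partitioning for multidimensional data streams. Algorithmica 46, 2006.
6. Z. Huang, Y. Qiu, K. Yi, G. Cormode. Frequency estimation under multiparty differential privacy: one-shot and streaming. arXiv:2104.01808.
7. Z. Huang, K. Yi, Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS 2012.
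8. B. Kveton, H. Bui, M. Ghavamzadeh, G. Theocharous, S. Muthukrishnan, S. Sun. Graphical model sketch. arXiv:1602.03105, 2016.
9. K. G. Larsen, R. Pagh, J. Tětek. CountSketches, feature hashing and the median of three. ICML 2021. arXiv:2102.02193.
10. S. Matusevych, A. Smola, A. Ahmed. Hokusai: sketching streams in real time. UAI 2012. arXiv:1210.4891.
11. J. Misra, D. Gries. Finding repeated elements. Science of Computer Programming 2, 1982.
12. D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. SIGMOD 2018. arXiv:1709.04048.
13. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
14. D. P. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012. arXiv:1112.5153.
15. Y. Zhang, S. Tirthapura, G. Cormode. Learning graphical models from a distributed stream. ICDE 2018. arXiv:1710.02103.

## A Proofs of Main Theorems

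Both proofs truncate a logarithm. For $\theta\in(0,1/2]$, let $U=\ln(1+Y)$ if $|Y|\le\theta$, and let $U=0$ otherwise. Since $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$,
$$|U|\le2|Y|,\qquad|U-Y|\le Y^2/\theta.\tag{5}$$

We also use the sub-exponential norm $\|Z\|_{\psi}=\inf\{t>0:\mathbb E e^{|Z|/t}\le2\}$. It is monotone in $|Z|$ and satisfies
$$\Pr[|Z|>t]\le2e^{-t/\|Z\|_\psi},\qquad\mathbb EZ^2\le2\|Z\|_\psi^2,\qquad\|Z-\mathbb EZ\|_\psi\le2\|Z\|_\psi.$$
Bernstein's inequality [13, Theorem 2.8.1] states that, for independent centered $Z_i$ and an absolute constant $c>0$,
$$\Pr\Big[\Big|\sum_iZ_i\Big|\ge t\Big]\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_i\|Z_i\|_\psi^2},\frac{t}{\max_i\|Z_i\|_\psi}\Big\}\Big).\tag{6}$$

### A.1 Proof of Theorem 2

Summing the widths of the rows gives $O((\sqrt{Kd}+d\log(2d))/(\varepsilon\Delta))$ counters per table, as claimed.

Fix a table. Let $y$ be the query key, $f\ge\Delta n$ its count, and $Y=(\hat f-f)/f$. The error $\hat f-f$ is the sum of $s(y)s(y')$ over the occurrences of keys $y'\ne y$ in the selected bin. The selection is independent of $s$, so $\mathbb EY=0$. Also, $|\hat f-f|$ is at most the overcount $c-f$ in every row.

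By Markov's inequality, the overcount in a row of $w$ bins exceeds $tf$ with probability at most $1/(w\Delta t)$. For each of the first three rows, this is at most $\sigma/t$. For the additional row $j$, it is at most $1/e$ whenever $j\le td/\theta$. Put $\lambda=d/(4\theta)$ and $q(t)=\min\{1,(\sigma/t)^3\}$. Since the rows are independent,
$$\Pr[|Y|>t]\le q(t)\,e^{-\min\{d,\lfloor4\lambda t\rfloor\}}\qquad\text{for all }t>0.\tag{7}$$

Define $U$ as in (5). Because $\int_0^\infty2t\,q(t)\,dt=3\sigma^2$, we have $\mathbb EY^2\le3\sigma^2$ and hence $|\mathbb EU|\le3\sigma^2/\theta$. The derivative of $t^2e^{2\lambda t}$ is at most $2te^{3\lambda t}$. So (5) and (7) give
$$\mathbb E\big[U^2e^{\lambda|U|}\big]\le4\int_0^\theta2t\,e^{3\lambda t}\,q(t)\,e^{1-4\lambda t}\,dt\le12e\sigma^2.$$
The inequality $e^t\le1+t+\frac12t^2e^{|t|}$ now yields
$$\mathbb Ee^{\pm\lambda U}\le\exp\big(3\lambda\sigma^2/\theta+6e\lambda^2\sigma^2\big).$$

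Let $Y_i$ and $U_i$ be these variables for table $i$, and let $W=\sum_{k=1}^K(U_k-U_{K+k})$. The tables are independent and $2K\sigma^2=\theta^2/(2d)$, so
$$\mathbb Ee^{\pm\lambda W}\le\exp(3/8+3ed/16)\le e^d.$$
Since $\lambda\varepsilon=4d$, we get $\Pr[|W|>\varepsilon]\le2e^{-3d}\le\delta/2$. By (7), some $|Y_i|$ exceeds $\theta$ with probability at most $2K(\sigma/\theta)^2e^{-d}\le\delta/2$. Outside these two events, $\ln(\hat P(x)/\bar P(x))=W\in[-\varepsilon,\varepsilon]$. ∎

### A.2 Proof of Theorem 3

*Hash functions and space.* Encode each key as a string $y$ of $b=K\lceil\log_2M\rceil$ bits. Let $q=m+1+\lceil\log_2b\rceil$, and draw $\alpha$ and $\beta$ uniformly from the field with $2^q$ elements. The fingerprint $\phi(y)$ consists of the first $m+1$ bits of $\beta\sum_jy_j\alpha^{j-1}$. Two distinct keys collide with probability at most $b2^{-q}+2^{-m-1}\le2^{-m}$. Storing and evaluating $\phi$ takes $O(q)=O(m+\log K+\log\log M)$ bits.

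For a fingerprint $y\in\{0,1\}^{m+1}$, each table uses
$$h(y)_j=\sum_i\xi_{i+j}\,y_i\bmod2,\qquad s(y)=(-1)^{\sum_i\zeta_iy_i},$$
where $\xi$ and $\zeta$ are its own strings of independent uniform bits. Suppose that $i$ is the last position where $y$ and $y'$ differ. Then bit $j$ of $h(y)\oplus h(y')$ involves $\xi_{i+j}$, and no earlier bit does. So these bits are independent and uniform. The product $s(y)s(y')$ is a uniform sign, and (3) follows.

A trie reads at most $\log_2m+3m$ bits of $h(y)$, so the seeds take $O(m)$ bits per table. By Lemma 2, so do the tries. The clock and the workspace for coin flips are shared and take $O(m+\log n)$ bits. All ranks are at most $3m$, so in epoch $\ell$ each $\hat f_i/4^\ell$ is a dyadic rational of $O(m)$ bits. Hence (2) can be computed exactly, as a fraction, in $O(Km)$ bits. This proves the space bound.

*Parameters.* We choose $C$ sufficiently large in terms of the constant $C_1\ge1$ of Lemma 2. From $\eta\le1$ and $\gamma_k\ge1/m$, we have
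$$\|\gamma\|_2\le1/C,\qquad\|\gamma\|_\infty\le1/(CL),\qquad K\le m^2,\qquad m\ge CL.\tag{8}$$

*Fingerprint error.* Let $g_i\ge f_i$ be the number of arrivals in table $i$ that have the same fingerprint as the query key. Then
$$\mathbb E\sum_i\ln(g_i/f_i)\le\sum_i\frac{\mathbb E[g_i-f_i]}{f_i}\le2^{-m}\sum_i\frac n{f_i}\le2Km2^{-m}\|\gamma\|_\infty.$$
By Markov's inequality and (8), the sum $\sum_i\ln(g_i/f_i)$ exceeds $\|\gamma\|_\infty$ with probability at most $2m^32^{-m}\le\delta/3$.

*Table error.* Condition on any $\phi$. The variables $Y_i=(\hat f_i-g_i)/g_i$ are then independent. Put $\sigma_k=\sigma_{K+k}=C_1\gamma_k$. Lemma 2 gives
$$\|Y_i\|_\psi\le\sigma_i,\qquad|\mathbb EY_i|\le\sigma_i/m\le\sigma_i^2.$$
Using $e^{-t}\le2/t^2$ at $t=1/(4\sigma_i)$, and then (8), we obtain
$$\sum_i\Pr[|Y_i|>1/2]\le\sum_i2e^{-1/(2\sigma_i)}\le\sum_i64\sigma_i^2e^{-1/(4\sigma_i)}\le\frac{128C_1^2}{C^2}e^{-CL/(4C_1)}\le\frac\delta3.$$

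Define $U_i$ as in (5) with $\theta=1/2$, and let $W=\sum_k(U_k-U_{K+k})$. Then $\|U_i-\mathbb EU_i\|_\psi\le4\sigma_i$ and $|\mathbb EU_i|\le|\mathbb EY_i|+2\mathbb EY_i^2\le5\sigma_i^2$. In particular,
$$|\mathbb EW|\le10C_1^2\|\gamma\|_2^2\le10C_1^2\|\gamma\|_2.$$
By (6), with probability at least $1-\delta/3$,
$$|W|\le C_2\big(\sqrt L\,\|\gamma\|_2+L\|\gamma\|_\infty\big),$$
where $C_2$ depends only on $C_1$ and the constant in (6).

Outside the three failure events, every $\hat f_i$ is positive and
$$\Big|\ln\frac{\hat P(x)}{\bar P(x)}\Big|\le|W|+\sum_i\ln\frac{g_i}{f_i}\le|W|+\|\gamma\|_\infty\le\eta,$$
provided that $C\ge C_2+1$. Finally, $\Delta(x)\ge\Delta$ implies $\gamma_k\le1/(m\Delta)$ for all $k$. So $\eta\le C(\sqrt{KL}+L)/(m\Delta)$, which gives the last claim. ∎

## B Technical Lemmas

**Lemma 1.** *An $(N,m)$-trie can be stored in $28m$ bits, excluding $h$ and $s$. Fix a stream of at most $N$ keys and a key $y$ that occurs $f$ times. Then the answer $\hat f$ to the query $y$ satisfies*
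$$\|\hat f-f\|_\psi=O(N/m),\qquad|\mathbb E\hat f-f|=O(N/m^3).$$

*Proof.* The case $N<m$ follows from the case $N=m$ by scaling, so assume that $N\ge m$.

*Space.* A trie with $I<3m$ internal nodes has $m+I$ leaves. Each split raises the sum of the ranks of the leaves by at most one, so this sum is at most $I$. List the nodes in preorder. An internal node needs a type bit and a sign. A leaf of rank $r$ needs a type bit, a sign, a direction, $r+1$ bits for the rank in unary, and $r$ bits for the counter. With one flag for overflow, the total is at most $2I+4(m+I)+2I+1\le28m$.

For the error, we first analyze the trie without step 4, and denote its answer by $\hat f_0$.

*Owners and shares.* The *owner* $o(v)$ of a node is the key that last set its sign. Owners are used only in the analysis. A node of rank $r$ accepts with probability $p=2^r/\tau$, and each acceptance adds $1/p$ to its weight. Let $w_{y'}(v)$ be the part of $w(v)$ added by the key $y'$. Splitting a node changes neither its weight nor its owner. Nodes that do not exist yet have weight zero.

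Condition on $h$ and the past, and fix a key $y'$ and a node $v$. We claim that both
$$w_{y'}(v)\qquad\text{and}\qquad w(v)\,1\{o(v)=y'\}\tag{9}$$
have expected increment $1$ if the next arrival is $y'$ and its leaf is $v$, and expected increment $0$ otherwise. This is immediate for the first quantity. For the second, suppose that $y''$ is accepted at $v$ when its counter is $c$. The expected new value is
$$\frac{c+1}{p}\Big(\frac{1\{y''=y'\}}{c+1}+\frac{c\,1\{o(v)=y'\}}{c+1}\Big),$$
which is the old value plus $1\{y''=y'\}/p$. Acceptance has probability $p$, and the claim follows.

Let $v_i$ be the prefix of $h(y)$ of length $\log_2m+i$. At the end of the stream, define
$$A=\sum_{i\ge0}w_y(v_i),\qquad G_j=\sum_{i\ge j}\big(w(v_i)-w_y(v_i)\big),$$
$$B=\sum_{i\ge0}w(v_i)1\{o(v_i)=y\},\qquad H_j=\sum_{i\ge j}w(v_i)1\{o(v_i)\ne y\}.$$

*Mean.* We have $\hat f_0=\sum_iw(v_i)\,s(y)s(o(v_i))$, where terms of weight zero are omitted. Weights and owners are independent of $s$, so (3) gives $\mathbb E\hat f_0=\mathbb EB$. Every copy of $y$ arrives at some $v_i$, so the claim about (9) gives $\mathbb EB=f$. Thus $\hat f_0$ is unbiased.

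*Other keys.* Since $A+G_0=B+H_0$ and $|\hat f_0-B|\le H_0$,
$$|\hat f_0-f|\le|A-f|+G_0+2H_0.\tag{10}$$
A key $y'\ne y$ can arrive at some $v_i$ with $i\ge j$ only if $v_j$ is a prefix of $h(y')$. By (3), this has probability $2^{-j}/m$. The claim about (9) therefore gives $\mathbb EG_j\le\tau2^{-j}$ and $\mathbb EH_j\le\tau2^{-j}$. Each node weighs at most $\tau$, so $G_0\le j\tau+G_j$ and $H_0\le j\tau+H_j$. By Markov's inequality, for every integer $j\ge0$,
$$\Pr\big[\max\{G_0,H_0\}>(j+1)\tau\big]\le2\cdot2^{-j}.\tag{11}$$

*Sampling.* Let $V$ be the sum of $p^{-2}$ over the accepted copies of $y$ whose acceptance probability $p$ was less than one. Let $\lambda=\pm1/(2\tau)$, and consider
$$\exp\big(\lambda(A-f)-\lambda^2V\big)$$
with $A$, $f$, and $V$ evaluated on each prefix of the stream. This process changes only when $y$ arrives at a leaf with $p<1$. In that case $z=\lambda/p$ satisfies $|z|\le1/2$, and so $e^{z-z^2}\le1+z$. The process is then multiplied in expectation by
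$$e^{-\lambda}\big(1-p+p\,e^{z-z^2}\big)\le e^{-\lambda}(1+\lambda)\le1.$$
It is therefore a supermartingale that starts at $1$. Markov's inequality for both signs of $\lambda$ gives
$$\Pr\big[|A-f|>2j\tau+V/(2\tau)\big]\le2e^{-j}.\tag{12}$$

We now bound $V$. A node created with rank $r<\log_2\tau$ accepts at most $2^r$ keys, and so adds at most $\tau^22^{-r}$ to $V$. A node of rank $\log_2\tau$ adds nothing. Cut the path of $y$ after each internal node that is not owned by $y$. Each such node adds $\tau$ to $H_0$, so there are at most $1+H_0/\tau$ pieces.

If an internal node $v_i$ is owned by $y$, then its direction bit named $v_{i+1}$ when it split. Within a piece, the rank therefore grows by one at each step until it reaches $\log_2\tau$. So each piece adds at most $2\tau^2$ to $V$, and
$$V\le2\tau(\tau+H_0).\tag{13}$$

Combining (10)–(13), we get, for every integer $j\ge0$,
$$\Pr\big[|\hat f_0-f|>(6j+5)\tau\big]\le4\cdot2^{-j}.$$
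Integrating this tail gives $\|\hat f_0-f\|_\psi=O(\tau)$.

*Overflow.* Run the tries with and without step 4 on the same randomness, and let $\mathcal O$ be the event of overflow. Let $w_{\rm tot}$ be the total weight of the trie without step 4. Each arrival increases $w_{\rm tot}/\tau$ by an amount in $[0,1]$ with conditional mean $1/\tau$. Since $e^t\le1+(e-1)t$ on $[0,1]$, we have $\mathbb Ee^{w_{\rm tot}/\tau}\le e^{(e-1)m}$. Overflow requires $w_{\rm tot}\ge3m\tau$, so
$$\Pr[\mathcal O]\le e^{(e-4)m}\le e^{-m}.$$

Now $\hat f=\hat f_0$ outside $\mathcal O$, and $\hat f=0$ on $\mathcal O$. Hence $|\hat f-f|\le|\hat f_0-f|+N1\{\mathcal O\}$. The last term has $\psi$-norm at most $\tau$, because $\mathbb Ee^{m1\{\mathcal O\}}\le2$. This proves the first bound. For the second, unbiasedness of $\hat f_0$ and the Cauchy–Schwarz inequality give
$$|\mathbb E\hat f-f|=\big|\mathbb E[\hat f_01\{\mathcal O\}]\big|\le(\mathbb E\hat f_0^2)^{1/2}e^{-m/2}=O(Ne^{-m/2})=O(N/m^3).\qquad∎$$

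**Lemma 2.** *The tries of one table of GMTrieSketch occupy at most $112m$ bits at any time. There is an absolute constant $C_1\ge1$ such that, for every stream of $n$ keys and every key that occurs $f$ times, the answer $\hat f$ of the table satisfies*
$$\|\hat f-f\|_\psi\le C_1n/m,\qquad|\mathbb E\hat f-f|\le C_1n/m^2.$$

*Proof.* At most $a+1$ tries with second index $a$ exist at any time. By Lemma 1, their total size is at most $\sum_{a\ge0}28(a+1)m2^{-a}=112m$ bits.

Let the latest key belong to epoch $\ell$, so that $4^\ell\le4n$. By Lemma 1, the error of $T_{\ell-a,a}$ on its own epoch has $\psi$-norm $O(4^\ell2^{-a}/m)$ and bias $O(4^\ell2^a/m^3)$. Summing over $a\le\log_2m$ by the triangle inequality gives $O(n/m)$ and $O(n/m^2)$, respectively. This step needs no independence between the tries.

The epochs that the answer ignores contain fewer than $4^{\ell-\log_2m}\le4n/m^2$ keys in total. They add a deterministic error of at most this size, which both bounds absorb. ∎
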